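\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Optimal inference in piecewise sequence models with a one-pass data-dependent measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean vector that is simple on each piece of an unknown partition is usually estimated by searching over partitions. We show that no search is needed. Given any finite list of local linear models, one pass through the data produces an explicit product measure that competes with every partition, and even every fractional cover, assembled from the list. The errors are independent and subgaussian with known variance proxy, and the signal is unrestricted. For piecewise polynomials of fixed degree on $k$ arbitrary boxes, in a lattice of $n$ points and fixed dimension $d$, the measure attains the rate $k\log(en/k)$ in $O(n^2)$ operations. This rate is minimax for Gaussian errors when $k\geq 2d+1$. For polytopal pieces with a bounded number of facets it attains $k\log n$ in polynomial time. If the error distribution is known, the same pass gives confidence balls valid at every mean vector. Two further results assume Gaussian errors. A continuous-time version comes close to every true hypothesis in any finite list of convex hypotheses, with an error free of the dimension. And for $d\geq2$, no coordinatewise rule in any system of linear coordinates is rate optimal for boxes.
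\end{abstract}

\section{Introduction}
\label{S:intro}

Since \citet{stein1956}, much of what is known about exploiting structure in high dimensions has been worked out first in the sequence model
\begin{equation}
\label{eq:model}
Y_i=\theta_i+Z_i,\quad i=1,\ldots,n.
\end{equation}
Here the errors are independent and subgaussian, and $\theta^\star\in\RR^n$ denotes the true mean. For sparse $\theta^\star$, \citet{martin2021} proposed to base inference on an explicit product of spike-and-slab distributions, which needs neither optimization nor Markov chain Monte Carlo. He closed by asking which other structures can be treated so simply, beginning with piecewise constant signals, and where such methods stop working.

This paper takes up that question for \emph{piecewise} structure in general. The index set is divided into a few unknown regions, and on each region $\theta^\star$ is close to a low-dimensional linear space. The regions may be intervals in a time series, boxes in an array, or simplices among scattered design points. In these examples there are only polynomially many possible regions, but exponentially many ways to fit them together.

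Statistically, the problem is well understood. Penalized least squares over all partitions has the optimal rate \citep{birge2001}, and there are Bayesian counterparts \citep{gao2020}. The difficulty is to reach that rate in polynomial time. Dynamic programming handles partitions obtained by recursive splitting \citep{donoho1997}. On a lattice of $n$ points in dimension $d$, the optimal regression tree of \citet{cg2021} takes time of order $n^{2+1/d}$ and has risk of order $k\log n$ for $k$ boxes. For $d\geq3$, however, that guarantee requires a regularity condition on the partition. Thresholding in a tensor wavelet basis \citep{dj1994} covers all partitions into boxes, with extra logarithmic factors.

The work closest to ours is \citet{cg2023}, which avoids the search by using the \emph{specialists}, or sleeping experts, of \citet{freund1997}. For bounded observations, that technique is known to compete with all partitions at a logarithmic cost per piece. In model \eqref{eq:model}, the cost is multiplied by the square of a truncation level, which must dominate both $\|\theta^\star\|_\infty$ and $(\log n)^{1/2}$ times the noise scale. Some dependence on the signal size is unavoidable for a method that predicts $Y_i$ before seeing it, since such a method cannot anticipate a jump.

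Our construction joins the specialists' weight update to two features of Martin's measure: a slab centered on the data, and a fractional power of the likelihood. Together these make truncation unnecessary. The result is still an explicit product measure, with Martin's formula as a special case, and it has the following properties:
\begin{itemize}
\item it satisfies an oracle inequality over all partitions and fractional covers, on every subset of the coordinates, with leading constant arbitrarily close to one;
\item it adaptively attains the rate $k\log(en/k)$ for arbitrary partitions into boxes, in any fixed dimension, in $O(n^2)$ operations;
\item it attains $k\log n$ in polynomial time for partitions into polytopes with a bounded number of facets, for any design in fixed dimension;
\item and, when the error distribution is known, it gives finite-sample confidence balls with no condition on $\theta^\star$.
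\end{itemize}
To our knowledge, no polynomial-time procedure was known to achieve the second rate for $d\geq3$, or the third for $d\geq2$.

Behind these results is the fact that one can act on every true hypothesis in a list without finding out which ones are true. For Gaussian errors we show that this holds for arbitrary convex hypotheses. We also show that the one feature added to Martin's measure, namely that weights are carried from one coordinate to the next, cannot be replaced by a linear change of coordinates when $d\geq2$.

Section~\ref{S:measure} defines the measure and Section~\ref{S:properties} gives its properties. Section~\ref{S:compare} discusses computation and the lower bound for coordinatewise rules. Section~\ref{S:discuss} concludes, and the proofs are in Appendix~\ref{S:proofs}.

\section{A one-pass data-dependent measure}
\label{S:measure}

\subsection{The sparse case}

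Throughout, $Z_1,\ldots,Z_n$ are independent and, for a known $\sigma>0$,
\begin{equation}
\label{eq:subg}
\E e^{tZ_i}\leq e^{\sigma^2t^2/2},\quad t\in\RR.
\end{equation}
Fix $0<\alpha<1/6$ and $0<\gamma\leq\alpha/4$, and put
\[
\rho=1-6\alpha,\qquad \kappa=\tfrac12\log(1+\alpha/\gamma),\qquad \tau^2=\sigma^2/(\alpha+\gamma).
\]
For a prior inclusion probability $\lambda$, the measure of \citet{martin2021} is
\begin{equation}
\label{eq:martin}
\bigotimes_{i=1}^n\{\phi_i\,\nm(Y_i,\tau^2)+(1-\phi_i)\,\delta_0\},\qquad
\logit\phi_i=\logit\lambda-\kappa+\frac{\alpha Y_i^2}{2\sigma^2}.
\end{equation}
At each coordinate two models compete. One sets $\theta_i=0$ and is charged for its residual. The other fits $Y_i$ exactly and is charged $\kappa$ for doing so.

With his choice $\lambda=n^{-(1+a)}$, $a>0$, entries equal to a small multiple of $\sigma(\log n)^{1/2}$ are missed. So the worst-case risk with $k$ non-zero entries is at least of order $\sigma^2k\log n$, and the rate $k\log(en/k)$ stated there cannot hold for all $k$. We use the form of \eqref{eq:martin} but none of the theorems about it.

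\subsection{Local models}

A \emph{local model} is a nonempty set $C\subseteq\{1,\ldots,n\}$, called a cell, with a linear subspace $V\subseteq\RR^C$. It asserts that $\theta_C\in V$ and says nothing about the other coordinates. Take any list $(C_j,V_j)$, $j=1,\ldots,M$, whose cells cover $\{1,\ldots,n\}$, and positive weights $\pi_j$ summing to one. Cells may overlap or coincide.

Visit the coordinates in a uniformly random order, independent of the data. On reaching $i\in C_j$, fit model $j$ by least squares to the observations in $C_j$ seen so far, \emph{including} $Y_i$. Let $\mu_{ji}$ be the fitted value at $i$. Let $h_{ji}\in[0,1]$ be its leverage, that is, the corresponding diagonal entry of the hat matrix. Let $u_{ji}\geq0$ be the increase in the residual sum of squares caused by including $Y_i$. The model receives the score
\[
\ell_{ji}=\exp\Bigl(-\frac{\alpha}{2\sigma^2}\,u_{ji}-\kappa h_{ji}\Bigr).
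\]

\subsection{The proposal}

Start with $w_j=\pi_j$. On reaching coordinate $i$, compute
\begin{equation}
\label{eq:update}
W_i=\sum_{j:\,i\in C_j}w_j,\qquad
\bar\ell_i=\frac1{W_i}\sum_{j:\,i\in C_j}w_j\ell_{ji},\qquad
\phi_{ji}=\frac{w_j\ell_{ji}}{W_i\bar\ell_i}.
\end{equation}
Then replace $w_j$ by $W_i\phi_{ji}$ for each $j$ with $i\in C_j$, and leave the other weights alone. Thus the models that cover $i$ redistribute their total weight among themselves, as in \citet{freund1997}. After one pass, report
\begin{equation}
\label{eq:ddm}
\Delta^n=\bigotimes_{i=1}^n\ \sum_{j:\,i\in C_j}\phi_{ji}\,\nm(\mu_{ji},\tau^2h_{ji}),
\end{equation}
where a normal distribution with variance zero is a point mass. Its mean $\hat\theta$ has entries $\hat\theta_i=\sum_j\phi_{ji}\mu_{ji}$.

If each singleton is listed twice, with $V=\RR$ and weight $\lambda/n$, and with $V=\{0\}$ and weight $(1-\lambda)/n$, then \eqref{eq:ddm} is exactly \eqref{eq:martin}.

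\section{Finite-sample properties}
\label{S:properties}

\subsection{Concentration rates}

For nonempty $A\subseteq\{1,\ldots,n\}$, write $\|\theta\|_A^2=\sum_{i\in A}\theta_i^2$ and
\[
\risk_A(\theta^\star)=\E_{\theta^\star}\int\|\theta-\theta^\star\|_A^2\,\Delta^n(d\theta).
\]
Expectations and probabilities include the random order. By Jensen's inequality, $\risk_A$ bounds the risk of $\hat\theta$ on $A$. By Markov's inequality, it also gives a concentration rate for $\Delta^n$.

With $p_j=\dim V_j$, define the bias and effective dimension of model $j$ as
\[
b_j=\dist(\theta^\star_{C_j},V_j),\qquad D_j=p_j\log(e|C_j|/p_j),
\]
where $D_j=0$ if $p_j=0$. A \emph{fractional cover} of $A$ is a vector $x\in[0,\infty)^M$ with $\sum_{j:\,i\in C_j}x_j\geq1$ for all $i\in A$. The oracle rate is
\begin{equation}
\label{eq:oracle}
\eps_A^2(\theta^\star)=\inf_x\sum_{j:\,x_j>0}x_j\Bigl[b_j^2+\frac{2\sigma^2}{\alpha}\Bigl\{\kappa D_j+\log\frac{x_j}{\|x\|_1\pi_j}\Bigr\}\Bigr],
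\end{equation}
with the infimum over all fractional covers of $A$.

\begin{thm}
\label{thm:oracle}
Under \eqref{eq:subg}, for every list of local models, every $\theta^\star\in\RR^n$ and every nonempty $A$,
\[
\risk_A(\theta^\star)\leq\rho^{-1}\eps_A^2(\theta^\star).
\]
In particular, if $K$ of the cells, indexed by $\mathcal J$, partition or merely cover $A$, then
\begin{equation}
\label{eq:partition}
\rho\,\risk_A(\theta^\star)\leq\sum_{j\in\mathcal J}\Bigl[b_j^2+\frac{2\sigma^2}{\alpha}\Bigl\{\kappa D_j+\log\frac1{K\pi_j}\Bigr\}\Bigr].
\end{equation}
\end{thm}

The measure does not depend on $A$, so it is accurate wherever the signal is simple, however complicated the signal is elsewhere. For a general list, finding the best $\mathcal J$ is a set cover problem. The measure obtains the corresponding risk without producing a cover.

Here are two applications. In both, $V_j$ consists of the restrictions to $C_j$ of polynomials in $d$ variables of degree at most $\nu$.

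\smallskip\noindent\emph{Boxes.} Index the coordinates by $\{1,\ldots,N\}^d$, so that $n=N^d$. A box is a product of intervals. Call an interval in $\{1,\ldots,N\}$ \emph{anchored} if it is an initial or final segment of a dyadic interval $\{a2^l+1,\ldots,(a+1)2^l\}$. The cells are the products of anchored intervals, with $\pi_j\propto1/|C_j|$.

\smallskip\noindent\emph{Polytopes.} Index the coordinates by any $n$ points of $\RR^d$, and fix $q\geq1$. The cells are the nonempty subsets cut out by intersections of at most $q$ half-spaces, with $\pi_j=1/M$.

\begin{thm}
\label{thm:geometry}
Assume \eqref{eq:subg} and fix $d$, $\nu$ and $q$. There is a constant $C$, depending only on these and on $(\alpha,\gamma)$, such that the following hold for all $\theta^\star\in\RR^n$.
\begin{enumerate}
\item For boxes, $\Delta^n$ can be computed in $O(n^2)$ arithmetic operations. If $A$ is a disjoint union of any $k$ boxes, and $g$ is a polynomial of degree at most $\nu$ on each, then
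\[
\risk_A(\theta^\star)\leq\rho^{-1}\|\theta^\star-g\|_A^2+C\sigma^2k\log(en/k).
\]
\item For polytopes, $\Delta^n$ can be computed in a number of arithmetic operations polynomial in $n$. If $A$ is a disjoint union of $k$ cells, and $g$ is a polynomial of degree at most $\nu$ on each, then
\[
\risk_A(\theta^\star)\leq\rho^{-1}\|\theta^\star-g\|_A^2+C\sigma^2k\log(en).
\]
\end{enumerate}
\end{thm}

There is no condition on the sizes, aspect ratios or arrangement of the pieces, or on the heights of the jumps. With $q=d+1$, the second part includes piecewise polynomials on an unknown triangulation whose boundaries avoid the design points.

For Gaussian errors and $k\geq2d+1$, the first rate is minimax over partitions of the lattice into at most $k$ boxes. Indeed, isolating a point splits a box into at most $2d+1$ boxes. So the class contains all arrays with $s=\lfloor(k-1)/(2d)\rfloor$ non-zero entries, whose minimax risk is of order $\sigma^2s\log(en/s)$ \citep{djhs1992,birge2001}. For the same reason, the second rate is minimax on lattice designs when $q\geq2d$ and $2d+1\leq k\leq n^{1-c}$, with $c>0$ fixed. Taking $d=1$ in the first part gives the rate $s\log(en/s)$ for vectors with $s$ non-zero entries, adaptively over all $s\geq1$.

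\subsection{Structure learning}

Taking $A=C_j$ in Theorem~\ref{thm:oracle} shows that $\Delta^n$ nearly satisfies every local model that is true. One might try to get this by testing each model and keeping those that pass. But even a single point in $\RR^n$ can be tested only against alternatives at distance of order $\sigma n^{1/4}$ when the errors are Gaussian \citep{baraud2002}. The measure is much more accurate than such tests.

For Gaussian errors, this phenomenon is not tied to coordinates or to linear models. The pass through the coordinates can be replaced by a Brownian path from $0$ to $Y$. Consider a list of $M$ \emph{requirements}, with positive weights $\pi_j$ summing to one. Each requirement is either
\begin{enumerate}
\item[(a)] a nonempty closed convex set $K_j\subseteq\RR^n$; or
\item[(b)] an estimator $f_j:\RR^n\to\RR^n$ together with its own loss $\|x\|_{Q_j}^2=x^\top Q_jx$, where $0\preceq Q_j\preceq I$.
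\end{enumerate}

\begin{thm}
\label{thm:convex}
Let $Z\sim\nm_n(0,\sigma^2I)$, fix $\eta\in(0,1)$, and put $\Lambda_j=2\eta^{-1}\sigma^2\log(2/\pi_j)$. There is a data-dependent measure $\Gamma^n$ such that, for all $\theta^\star\in\RR^n$ and all $j$, the following hold. In case \emph{(a)},
\[
\E_{\theta^\star}\int\dist^2(\theta,K_j)\,\Gamma^n(d\theta)\leq\Lambda_j\quad\text{whenever }\theta^\star\in K_j.
\]
In case \emph{(b)},
\[
\E_{\theta^\star}\int\|\theta-\theta^\star\|_{Q_j}^2\,\Gamma^n(d\theta)
\leq\E\bigl\|f_j\{\theta^\star+(1-\eta)^{-1/2}Z\}-\theta^\star\bigr\|_{Q_j}^2+\Lambda_j.
\]
The mean of $\Gamma^n$ satisfies the same bounds.
\end{thm}

The remainder depends neither on $n$ nor on the size or shape of $K_j$. So one estimator can be nearly monotone on each interval where $\theta^\star$ is monotone, and nearly obey each listed norm bound that $\theta^\star$ obeys. Case (b) says that estimators built for different quadratic losses can be merged. The merged estimator matches each one in its own loss, up to an inflation of the noise and the term $\Lambda_j$. The matrices $Q_j$ need not commute.

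Since $\eta$ can be close to one, the leading constant in (a) is best possible. To see this, take $M=n$, equal weights, and $K_j$ the singleton with a spike of height $\sigma\{(2-c)\log n\}^{1/2}$ in position $j$, for small $c>0$. This is the usual one-spike problem, with minimax risk $\{2-c+o(1)\}\sigma^2\log n$.

The proof uses defensive forecasting \citep{vovk2005}. The case of (b) with all $Q_j=I$ is ordinary aggregation \citep[e.g.,][]{leung2006}. Related one-sided guarantees appear in \citet{donoho1995}, for norms sharing an unconditional basis, and in \citet{bousquet2019}, for total variation distances to finitely many densities. The measure $\Gamma^n$ is not a product, and we make no claim about its computational cost.

\subsection{Uncertainty quantification}

Return to $\Delta^n$ and subgaussian errors, and suppose now that the error distribution is known. The pass already computes an observable proxy for the loss, namely
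\[
s_i=-\frac{2\sigma^2}{\alpha}\log\bar\ell_i.
\]
For $\zeta\in(0,1)$, let $z_A$ be the largest number with $\prob(\|Z\|_A^2<z_A)\leq\zeta/2$, and define
\[
\hat r_A^2=\rho^{-1}\Bigl\{\sum_{i\in A}s_i-z_A+\frac{2\sigma^2}{\alpha}\log\frac2\zeta\Bigr\}_+.
\]

\begin{thm}
\label{thm:uq}
Under \eqref{eq:subg}, for every nonempty $A$ and every $\theta^\star\in\RR^n$,
\[
\prob_{\theta^\star}\bigl(\|\hat\theta-\theta^\star\|_A>\hat r_A\bigr)\leq\zeta
\quad\text{and}\quad
\E_{\theta^\star}\hat r_A^2\leq\rho^{-1}\eps_A^2(\theta^\star)+C\sigma^2|A|^{1/2},
\]
where $C$ depends only on $\alpha$ and $\zeta$.
\end{thm}

Coverage holds even if all the local models are wrong. Structure affects only the size of the ball, which is the order of priorities advocated at the end of \citet{martin2021}. For Gaussian errors and the usual confidence levels, the term $|A|^{1/2}$ cannot be avoided by a ball that is valid everywhere \citep{li1989}. \citet{baraud2004} obtained balls of this type by testing every model in a collection, which here would mean every partition.

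\section{Computation and a comparison}
\label{S:compare}

The pass makes $\sum_j|C_j|$ least squares updates. When the dimensions $p_j$ are bounded, each update takes a bounded number of operations on stored cross-products. The mean, the marginal distributions and the sums in $\hat r_A$ are then available directly, and sampling from $\Delta^n$ is exact.

It is natural to ask whether something simpler would do. One could change coordinates, for example to successive differences or wavelet coefficients, and apply a rule like \eqref{eq:martin} to each new coordinate separately. The mean of any such measure has the form
\begin{equation}
\label{eq:separable}
\tilde\theta=U^{-1}\bigl(f_1(U_1Y),\ldots,f_n(U_nY)\bigr)^\top,
\end{equation}
where $U$ is an invertible matrix with rows $U_j$, and the $f_j$ are measurable scalar functions. We allow $U$ to be non-orthogonal and arbitrarily ill-conditioned. We also allow $U$ and the $f_j$ to depend on $k$, and to be chosen at random independently of the data.

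\begin{thm}
\label{thm:lower}
Let $Z\sim\nm_n(0,\sigma^2I)$, $n=N^d$, $d\geq2$ and $3^d+d\leq k\leq n$. Let $\Theta_k$ be the set of arrays that are constant on each box of some partition of the lattice into at most $k$ boxes. There is $c_d>0$, depending only on $d$, such that every estimator of the form \eqref{eq:separable} satisfies
\[
\sup_{\theta^\star\in\Theta_k}\E_{\theta^\star}\|\tilde\theta-\theta^\star\|^2\geq c_d\,\sigma^2k\,\{\log(en/k)\}^{2d/3}.
\]
\end{thm}

Since $2d/3>1$, all these rules fall behind $\Delta^n$ by an unbounded factor as $n/k\to\infty$. We do not claim that the exponent $2d/3$ is sharp.

\section{Conclusion}
\label{S:discuss}

An explicit product measure can adapt to any structure assembled from a list of local linear models. Its cost is governed by the list, however many partitions the list generates. For boxes in two or more dimensions, Theorems~\ref{thm:geometry} and \ref{thm:lower} also locate a boundary of the kind Martin asked about. Product form is compatible with the optimal rate. Requiring each factor to use only its own coordinate of the data is not, in any linear coordinates.

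Several questions remain. We have assumed a known variance proxy, and we do not know whether Theorem~\ref{thm:convex} extends to subgaussian errors. Also, our oracle covers the index set with local models but does not add them. A sum of $k$ overlapping box indicators can have far more than $k$ pieces, so our bound need not give its minimax rate. Sparse sums from general dictionaries face computational barriers \citep{zwj2014}, and it would be interesting to know whether sums of boxes do.

\appendix

\section{Proofs}
\label{S:proofs}

By rescaling, we take $\sigma=1$ throughout.

\subsection{Preliminary results}

We need two elementary facts. First, for $0\leq s<1$ and $t\in\RR$,
\begin{equation}
\label{eq:mgf}
\E e^{sZ_i^2/2+tZ_i}\leq(1-s)^{-1/2}\exp\Bigl\{\frac{t^2}{2(1-s)}\Bigr\}.
\end{equation}
Indeed, for an independent standard normal $\xi$, the left side is $\E e^{(s^{1/2}\xi+t)Z_i}$. By \eqref{eq:subg} this is at most $\E e^{(s^{1/2}\xi+t)^2/2}$, which equals the right side.

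Second, there is a function $m_{ji}$ of the order and the observations preceding $i$ such that
\begin{equation}
\label{eq:recursive}
u_{ji}=(1-h_{ji})(Y_i-m_{ji})^2,\qquad \mu_{ji}=h_{ji}Y_i+(1-h_{ji})m_{ji}.
\end{equation}
These are the usual recursive least squares identities, and they need no rank condition. As a function of $Y_i$, the new residual sum of squares is a nonnegative quadratic with leading coefficient $1-h_{ji}$. Its minimum is the previous residual sum of squares, and its derivative is $2(Y_i-\mu_{ji})$. Take $m_{ji}$ to be the minimizer. If $h_{ji}=1$, the quadratic is constant and we take $m_{ji}=0$.

Let $\mathcal F_{i-}$ be generated by the order and the observations preceding $i$. Put
\[
L_{ji}=(\mu_{ji}-\theta_i^\star)^2+\tau^2h_{ji},\qquad
L_i=\int(\theta_i-\theta_i^\star)^2\,\Delta^n(d\theta)=\sum_{j:\,i\in C_j}\phi_{ji}L_{ji}.
\]
The next lemma is a one-step form of the exponential inequality used for fractional posteriors \citep[e.g.,][]{zhang2006}. The charge $\kappa h_{ji}$ pays for using $Y_i$ in the fit.

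\begin{lem}
\label{lem:step}
For every $i$, $\ \E\bigl[\exp\{\tfrac\alpha2(\rho L_i+Z_i^2-s_i)\}\mid\mathcal F_{i-}\bigr]\leq1$.
\end{lem}

\begin{proof}
We have $e^{-\alpha s_i/2}=\bar\ell_i$. Jensen's inequality for the weights $\phi_{ji}$ therefore gives
\[
\exp\{\tfrac\alpha2(\rho L_i+Z_i^2-s_i)\}\leq\sum_{j:\,i\in C_j}\frac{w_j}{W_i}\exp\{\tfrac\alpha2(\rho L_{ji}+Z_i^2-u_{ji})-\kappa h_{ji}\},
\]
where the $w_j$ are the weights before the update. These are $\mathcal F_{i-}$-measurable, so it suffices to show that each exponential on the right has conditional mean at most one.

Fix $j$, and write $h=h_{ji}$ and $a=(1-h)(m_{ji}-\theta_i^\star)$. Both are $\mathcal F_{i-}$-measurable. By \eqref{eq:recursive},
\[
\mu_{ji}-\theta_i^\star=hZ_i+a,\qquad u_{ji}\geq(1-h)Z_i^2-2aZ_i+a^2.
\]
Hence
\[
\rho L_{ji}+Z_i^2-u_{ji}\leq h(1+\rho h)Z_i^2+2a(1+\rho h)Z_i-(1-\rho)a^2+\tau^2h.
\]
Apply \eqref{eq:mgf} with $s=\alpha h(1+\rho h)\leq2\alpha h$ and $t=\alpha a(1+\rho h)$, so that $t^2\leq4\alpha^2a^2$. The logarithm of the conditional mean is at most
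\[
\Bigl\{\frac{2\alpha^2}{1-2\alpha}-3\alpha^2\Bigr\}a^2+\Bigl\{\frac{\alpha}{1-2\alpha}+\frac{\alpha\tau^2}{2}-\kappa\Bigr\}h.
\]
The first coefficient is negative because $\alpha<1/6$. The second is at most $\frac14+\frac12-\frac12\log5<0$.
\end{proof}

\begin{lem}
\label{lem:sum}
For every nonempty $A$, $\ \E\sum_{i\in A}(s_i-Z_i^2)\leq\eps_A^2(\theta^\star)$.
\end{lem}

\begin{proof}
Each $s_i$ is integrable, since $0\leq s_i\leq\max_ju_{ji}+2\kappa/\alpha$. By Lemma~\ref{lem:step} and Jensen's inequality,
\begin{equation}
\label{eq:positive}
\E(s_i-Z_i^2)\geq\rho\,\E L_i\geq0.
\end{equation}
Let $w_j$ now denote the final weights. Every update preserves the total, so $\sum_jw_j=1$. Also $w_j=\pi_j\prod_{i\in C_j}(\ell_{ji}/\bar\ell_i)$, which rearranges to
\begin{equation}
\label{eq:telescope}
\sum_{i\in C_j}s_i=\sum_{i\in C_j}u_{ji}+\frac2\alpha\Bigl\{\kappa\sum_{i\in C_j}h_{ji}+\log\frac{w_j}{\pi_j}\Bigr\}.
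\end{equation}
The first sum on the right is $\dist^2(Y_{C_j},V_j)$. The errors have mean zero by \eqref{eq:subg}, so its expectation is at most $b_j^2+\E\|Z\|_{C_j}^2$.

For the second sum, condition on the set of the first $t$ points visited in $C_j$. The leverages in the fit to these points add up to at most $\min(t,p_j)$, and each point is equally likely to have come last. Therefore
\[
\E\sum_{i\in C_j}h_{ji}\leq\sum_{t=1}^{|C_j|}\min(1,p_j/t)\leq D_j.
\]
Now let $x$ be a fractional cover of $A$. By \eqref{eq:positive} and \eqref{eq:telescope},
\[
\E\sum_{i\in A}(s_i-Z_i^2)\leq\sum_jx_j\sum_{i\in C_j}\E(s_i-Z_i^2)
\leq\sum_jx_j\Bigl[b_j^2+\frac2\alpha\Bigl\{\kappa D_j+\E\log\frac{w_j}{\pi_j}\Bigr\}\Bigr].
\]
Finally, $\sum_jx_j\log w_j\leq\sum_jx_j\log(x_j/\|x\|_1)$ because $w$ is a probability vector.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:oracle} and \ref{thm:geometry}}

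\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Sum \eqref{eq:positive} over $i\in A$ and apply Lemma~\ref{lem:sum}. For \eqref{eq:partition}, let $x$ be the indicator of $\mathcal J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
An anchored interval with length in $(2^{l-1},2^l]$ is an initial or final segment of a dyadic interval of length $2^l$. Only levels $l\geq0$ with $2^l<2N$ occur. At such a level, at most $2N/2^l$ dyadic intervals meet $\{1,\ldots,N\}$, and each has at most $2^l$ segments of this kind. So there are at most $2N$ anchored intervals per level. Summing over anchored intervals $I$ gives $\sum|I|\leq8N^2$ and $\sum|I|^{-1}\leq6N$. Taking products,
\[
\sum_j|C_j|\leq8^dn^2,\qquad \pi_j\geq(6^dn|C_j|)^{-1}.
\]
The first inequality gives the operation count.

An interval of length at least two splits into two anchored intervals at the midpoint of the smallest dyadic interval containing it. So the $k$ boxes split into $K$ disjoint cells, indexed by $\mathcal J$, with $k\leq K\leq2^dk$. For these cells, $\sum_{\mathcal J}b_j^2\leq\|\theta^\star-g\|_A^2$, and $\sum_{\mathcal J}\log|C_j|\leq K\log(n/K)$ by concavity. With $p=\binom{\nu+d}{d}$ we have $D_j\leq p\log(e|C_j|)$, so
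\[
\sum_{j\in\mathcal J}\Bigl\{\kappa D_j+\log\frac1{K\pi_j}\Bigr\}\leq(\kappa p+2+d\log6)\,K\log(en/K).
\]
Since $K\log(en/K)\leq2^dk\log(en/k)$, the first part follows from \eqref{eq:partition}.

For the second part, half-spaces cut out at most $(n+1)^{d+1}$ subsets of the design, by the Sauer--Shelah lemma. These can be listed in polynomial time from the dual arrangement of $n$ hyperplanes in $\RR^{d+1}$. Hence $M\leq(n+1)^{q(d+1)}$, and the pass makes at most $nM$ updates. Apply \eqref{eq:partition} with $\pi_j=1/M$ and $D_j\leq p\log(en)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

Generate a standard Brownian bridge $B$ in $\RR^n$, independent of $Y$, and put $X_t=tY+B_t$. Then $X_t-t\theta^\star$ is a standard Brownian motion on $[0,1]$. Let $t_0=1-\eta$ and $y=X_{t_0}/t_0$, so that $y\sim\nm_n(\theta^\star,t_0^{-1}I)$. Define
\[
F_j(\theta)=\tfrac12\dist^2(\theta,K_j)\ \text{ in case (a)},\qquad
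F_j(\theta)=\tfrac12\|\theta-f_j(y)\|_{Q_j}^2\ \text{ in case (b)}.
\]
Each $F_j$ is nonnegative and convex, with a Lipschitz gradient. Put $\delta=t_0/n$. For $z\in\RR^M$, let $w_j=e^{z_j}/\sum_le^{z_l}$ and
\[
\vartheta=\arg\min_\theta\Bigl\{\sum_jw_jF_j(\theta)+\frac\delta2\|\theta-y\|^2\Bigr\},\qquad v_j=-\nabla F_j(\vartheta).
\]
Comparison with $\theta=y$ gives $\delta\|\vartheta-y\|^2\leq2\max_jF_j(y)$. Together with strong convexity, this shows that, given $y$, the vectors $\vartheta$ and $v_j$ are bounded Lipschitz functions of $z$. So the system
\[
dz_j=v_j^\top(dX_t-\vartheta\,dt)-\tfrac12\|v_j\|^2\,dt,\qquad z_j(t_0)=\log\pi_j,
\]
has a unique strong solution on $[t_0,1]$. The solution is a function of the path $X$ alone. Let $\Gamma^n$ be the conditional law, given $Y$, of $\vartheta$ at an independent uniform time in $[t_0,1]$.

Let $S=\sum_je^{z_j}$ and $\bar v=\sum_jw_jv_j$. By It\^o's formula,
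\[
d\log S=\bar v^\top(dX_t-\vartheta\,dt)-\tfrac12\|\bar v\|^2\,dt.
\]
The first-order condition for $\vartheta$ is $\bar v=\delta(\vartheta-y)$. So the drift of $\log S$ is at most
\[
\delta(\vartheta-y)^\top(\theta^\star-\vartheta)\leq\delta\|\theta^\star-y\|^2/4.
\]
Given $y$, all stochastic integrals here have mean zero. Since $S(t_0)=1$ and $z_j\leq\log S$,
\begin{equation}
\label{eq:drift}
\E\Bigl[\int_{t_0}^1\bigl\{v_j^\top(\theta^\star-\vartheta)-\tfrac12\|v_j\|^2\bigr\}\,dt\Bigm|y\Bigr]\leq\log\frac1{\pi_j}+\frac\delta4\|\theta^\star-y\|^2.
\end{equation}
The last term has expectation $1/4<\log2$.

In case (a), $\vartheta+v_j$ is the projection of $\vartheta$ onto $K_j$. If $\theta^\star\in K_j$, then $v_j^\top(\theta^\star-\vartheta-v_j)\geq0$. So the integrand in \eqref{eq:drift} is at least $\frac12\|v_j\|^2=\frac12\dist^2(\vartheta,K_j)$.

In case (b), $v_j=Q_j\{f_j(y)-\vartheta\}$ and $Q_j^2\preceq Q_j$. So the integrand is at least
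\[
\{f_j(y)-\vartheta\}^\top Q_j(\theta^\star-\vartheta)-\tfrac12\|f_j(y)-\vartheta\|_{Q_j}^2
=\tfrac12\|\vartheta-\theta^\star\|_{Q_j}^2-\tfrac12\|f_j(y)-\theta^\star\|_{Q_j}^2.
\]
In each case, substitute into \eqref{eq:drift}, multiply by $2/\eta$ and average over $y$. The claim about the mean follows by convexity. \qed

\subsection{Proof of Theorem~\ref{thm:uq}}

Put $L_A=\sum_{i\in A}L_i$ and $S_A=\sum_{i\in A}(s_i-Z_i^2)$. Condition on the order and apply Lemma~\ref{lem:step} successively to the points of $A$, starting with the last. This gives
\begin{equation}
\label{eq:super}
\E\exp\{\tfrac\alpha2(\rho L_A-S_A)\}\leq1.
\end{equation}
By Markov's inequality, $\rho L_A\leq S_A+(2/\alpha)\log(2/\zeta)$ with probability at least $1-\zeta/2$. Also $\|Z\|_A^2\geq z_A$ with probability at least $1-\zeta/2$. When both hold, $\|\hat\theta-\theta^\star\|_A^2\leq L_A\leq\hat r_A^2$, which proves coverage.

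For the size, note that
\[
\rho\hat r_A^2\leq(S_A)_++(\|Z\|_A^2-z_A)_++(2/\alpha)\log(2/\zeta).
\]
The negative part of $S_A$ is at most $(2/\alpha)e^{-\alpha S_A/2}$, whose mean is at most $2/\alpha$ by \eqref{eq:super}. So Lemma~\ref{lem:sum} gives $\E(S_A)_+\leq\eps_A^2(\theta^\star)+2/\alpha$. Next, \eqref{eq:subg} implies $\E Z_i^4\leq16$, so $\|Z\|_A^2$ has variance at most $16|A|$. By Chebyshev's inequality, $z_A\geq\E\|Z\|_A^2-(32|A|/\zeta)^{1/2}$. Hence $\E(\|Z\|_A^2-z_A)_+\leq\{4+(32/\zeta)^{1/2}\}|A|^{1/2}$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof rests on the fact that the mean Jacobians of a rule \eqref{eq:separable} commute. Implicit constants depend only on $d$, and $\|\cdot\|_F$ is the Frobenius norm.

\smallskip\noindent\emph{Step 1: random signals.}
Let $t$ be the largest integer with $3^dt^d+d\leq k$, and put $K=t^d\asymp k$. Let $L$ be the largest integer with $2^Lt\leq N$. Since $3t\leq N$, we have $L\geq1$ and $L\asymp\log(en/k)$. Arrange $K$ cubes of side $2^L$ in a grid at one corner of the lattice. The rest of the lattice is a disjoint union of at most $d$ boxes. For a point $c$ in a cube, let $g_c$ be the indicator of the points of that cube that are coordinatewise at most $c$.

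Identify a cube with $\{1,\ldots,2^L\}^d$. A \emph{random box} in it is $\prod_{a=1}^d(x_a,x_a+2^{l_a}]$, with $x$ and $l$ independent and uniform on $\{1,\ldots,2^{L-1}\}^d$ and $\{0,\ldots,L-1\}^d$. Its \emph{corners} are the $2^d$ points with $a$th coordinate $x_a$ or $x_a+2^{l_a}$. Let $v$ be its indicator, normalized to unit length. By inclusion--exclusion, $v$ is a linear combination of the $g_c$ at its corners.

If two such boxes have the same corner in the same one of the $2^d$ positions, their normalized indicators have inner product $\prod_a2^{-|l_a-l_a'|/2}$. The Gram matrix of all boxes sharing a corner in a given position thus has row sums, and hence operator norm, at most $6^d$. Let $(M_c)$ be any matrices indexed by the cube, and let $c$ be the corner of the random box in a fixed position. Summing first over the boxes with a given value of $c$ gives
\begin{equation}
\label{eq:bessel}
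\E\|M_cv\|^2\leq12^dL^{-d}\operatorname{ave}_{c'}\|M_{c'}\|_F^2,
\end{equation}
where the average is uniform over the cube.

Independently for each cube $i$, draw a set $T_i$ as follows. With probability $1/2$ it is a single uniform point of the cube. Otherwise it is a uniformly chosen subset of the corners of a random box. Let $T=\bigcup_iT_i$. Any combination of $\{g_c:c\in T\}$ has at most $3^d$ pieces per cube, so it lies in $\Theta_k$. Let $g$ be such a combination with independent standard normal coefficients, and take $\theta^\star=Hg$ with $H\sim\nm(0,m^2)$. For fixed $U$ and $f_1,\ldots,f_n$, define
\[
R=\E_{T,g}\liminf_{m\to\infty}\E_{H,Z}\|\tilde\theta-Hg\|^2,
\]
with $m$ running through the integers. By Fatou's lemma, the average of $R$ over any randomization of the rule is at most its worst-case risk. It suffices to prove $R\gtrsim KL^{2d/3}$, and we may assume $R<\infty$.

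\smallskip\noindent\emph{Step 2: commuting matrices.}
Rescale so that the rows of $U$ have unit length, and put $\xi_j=U_jZ$. Since $T$ is empty with positive probability, each $f_j(\xi_j)$ is square integrable. For a set $T'$ of points, define
\[
P_{T'}=U^{-1}\diag\bigl(1\{U_jg_c\neq0\text{ for some }c\in T'\}\bigr)U,\quad
G=U^{-1}\diag\bigl(1-\E\,\xi_jf_j(\xi_j)\bigr)U.
\]
These matrices commute. The $P_c=P_{\{c\}}$ are idempotent, $P_cg_c=g_c$, and $I-P_{T'}=\prod_{c\in T'}(I-P_c)$. With $J_T=I-(I-P_T)G$, we claim that
\begin{equation}
\label{eq:jacobian}
\E\|J_T\|_F^2\leq R.
\end{equation}
Fix $T$ and $g$. Put $a=Ug$ and $e_j=f_j(Ha_j+\xi_j)-Ha_j$, so that $\tilde\theta-Hg=U^{-1}e$. Almost surely, $a_j\neq0$ exactly when $U_jg_c\neq0$ for some $c\in T$. By Gaussianity, $\E(e_jZ^\top)=\E(e_j\xi_j)U_j$. Bessel's inequality for the orthonormal variables $Z_1,\ldots,Z_n$ then gives
\[
\E\|\tilde\theta-Hg\|^2\geq\|U^{-1}\diag(\E\,e_j\xi_j)U\|_F^2.
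\]
If $a_j=0$, then $\E\,e_j\xi_j=\E\,\xi_jf_j(\xi_j)$. If $a_j\neq0$, note that $e_j-\xi_j$ is a function of $Ha_j+\xi_j$. Conditioning on that variable and using Cauchy--Schwarz,
\[
|\E\,e_j\xi_j-1|\leq\{(\E e_j^2)^{1/2}+1\}(1+m^2a_j^2)^{-1/2}.
\]
This tends to zero along a sequence realizing the finite lower limit in $R$, which proves \eqref{eq:jacobian}.

\smallskip\noindent\emph{Step 3: reduction to one box.}
Put $G_i=G\prod_{i'\neq i}\E(I-P_{T_{i'}})$ and $F_i=I-G_i$. Then $\E(J_T\mid T_i)=F_i+P_{T_i}G_i$. Let $\bar J=\E J_T$. Since the $T_i$ are independent, orthogonality and \eqref{eq:jacobian} give
\[
\|\bar J\|_F^2+\sum_i\E\|P_{T_i}G_i-\E(P_{T_i}G_i)\|_F^2\leq R.
\]
Now $P_{T_i}=0$ with probability at least $2^{-2^d-1}$. So the $i$th variance is at least that multiple of $\|\E(P_{T_i}G_i)\|_F^2$, and therefore
\begin{equation}
\label{eq:local}
\sum_i\E\|P_{T_i}G_i\|_F^2\lesssim R.
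\end{equation}
For a box in cube $i$ with corner set $\mathcal C$, define
\[
\Xi_i=\sum_{T'\subseteq\mathcal C}\|P_{T'}G_i\|_F^2+L^d\sum_M\bigl(\|Mv\|^2+\|M^\top v\|^2\bigr),
\]
where $M$ runs through $F_i$ and the matrices $P_cG_i$, $c\in\mathcal C$. For random boxes, $\sum_i\E\,\Xi_i\lesssim R$. For the first sum this follows from \eqref{eq:local}. For the terms with $P_cG_i$ it follows from \eqref{eq:bessel} and \eqref{eq:local}, because $T_i$ is a uniform point with probability $1/2$. For the remaining terms, write $F_i=\bar J-\E(P_{T_i}G_i)$, and let $E_i$ be the coordinate projection onto cube $i$. Apply \eqref{eq:bessel} to the constant families $\bar JE_i$, $\bar J^\top E_i$, $\E(P_{T_i}G_i)$ and its transpose. Since the cubes are disjoint, $\sum_i(\|\bar JE_i\|_F^2+\|\bar J^\top E_i\|_F^2)\leq2R$.

Hence there are a cube and a box with $r:=\Xi_i\lesssim R/K$. Fix them, and put $\beta=(r/L^d)^{1/2}$. Then $\|P_{T'}G_i\|_F\leq r^{1/2}$ for all $T'\subseteq\mathcal C$, and $\|Mv\|,\|M^\top v\|\leq\beta$ for each $M$ above.

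\smallskip\noindent\emph{Step 4: two bounds on $v^\top G_i^3v$.}
We have $G_i^3=I-3F_i+2F_i^2+F_iG_iF_i$. Since $P_{\mathcal C}v=v$, commutativity gives $F_iG_iF_iv=F_i(P_{\mathcal C}G_i)F_iv$. Thus
\[
v^\top G_i^3v\geq1-3\beta-2\beta^2-\beta^2r^{1/2}.
\]
For the other bound, let $\Pi_{T'}=\prod_{c\in T'}P_c$ for nonempty $T'\subseteq\mathcal C$. By inclusion--exclusion, $P_{\mathcal C}$ is a signed sum of the $\Pi_{T'}$, and each $\Pi_{T'}$ is a signed sum of the $P_{T''}$ with $T''\subseteq T'$. In particular, $\|\Pi_{T'}G_i\|_F\lesssim r^{1/2}$. For any $c\in T'$,
\[
\Pi_{T'}G_i^3=(P_cG_i)(\Pi_{T'}G_i)(P_cG_i).
\]
It follows that $v^\top G_i^3v=v^\top P_{\mathcal C}G_i^3v\lesssim\beta^2r^{1/2}$.

The two bounds force either $\beta\gtrsim1$ or $\beta^2r^{1/2}\gtrsim1$. That is, either $r\gtrsim L^d$ or $r^{3/2}\gtrsim L^d$. In both cases $R\gtrsim Kr\gtrsim KL^{2d/3}$. \qed

\end{document}
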